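# Higher dimensional lattice-free cuts and fixed disjunctions for mixed-integer polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash, Dey and Günlük showed that a single disjunction, the crooked cross, yields every two dimensional lattice-free cut when it is applied to two suitable integer affine forms. We determine, within a factor of three, how many forms a fixed polyhedral disjunction needs to do the same in dimension $n\ge 2$. There is such a disjunction on $2^{n+1}-2$ forms, and there is none on fewer than $3\cdot 2^{n-2}-1$. For $n=3$ the exact number is five. The upper bound previously available was $2^{O(n\log n)}$. The closure of our disjunction is the convex hull of every rational mixed-integer set with $n$ integer variables. Our proof gives no explicit bound on the number of its atoms.

We also study two weaker requirements. Approximating all $n$-row continuous group relaxations within a factor depending only on $n$ still takes $\Theta(2^n)$ forms, and $n$ forms are enough exactly when $n\le 3$. If the closure may be iterated, then $n$ forms always suffice to reach the convex hull, but the smallest disjunction on $n$ forms that does so has $2^{2^{\Theta(n)}}$ inequalities.

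## 1 Introduction

Lattice-free convex sets in $\mathbb R^n$ give intersection cuts [4] for the $n$-row continuous group relaxation of a mixed-integer program. These *$n$D lattice-free cuts* describe the convex hull of the relaxation [1, 25]. Maximal lattice-free sets have been classified only for $n\le 2$, and even there it is not easy to choose good ones. For two rows, Dash, Dey and Günlük [9] found a way to avoid this choice. They introduced the *crooked cross* disjunction

$$(z_1\le 0,\ z_2-z_1\le 0)\vee(z_1\le 0,\ z_2-z_1\ge 1)\vee(z_1\ge 1,\ z_2\le 0)\vee(z_1\ge 1,\ z_2\ge 1), \tag{1}$$

and proved that every 2D lattice-free cut follows from it once two integer affine forms are substituted for $z_1$ and $z_2$. The disjunction is the same for all cuts, so the search for a lattice-free set becomes a search for two forms. It was later shown that crooked cross cuts give the convex hull of mixed-integer sets with two integer variables [10], and that they are strictly stronger than cuts from the symmetric cross [12].

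We ask what takes the place of the crooked cross for $n$ rows. Call the number of forms to which a disjunction is applied its *order*. The $t$-branch split disjunction of Li and Richard [19] has order $t$. Dash, Dobbs, Günlük, Nowicki and Świrszcz [11] showed that $t=2^{O(n\log n)}$ branches give all facets of sets with $n$ integer variables. This is the best bound on the order that we know of in the literature. They also showed that exponentially many branches are necessary. That does not bound the order, because a disjunction of small order may contain arbitrarily many splits. Already (1) builds three splits from two forms.

In the first half of the paper we prove that some disjunction of order $2^{n+1}-2$ gives all $n$D lattice-free cuts, and that order five is enough when $n=3$. In the second half we prove a lower bound that holds for arbitrary polyhedral atoms. The least possible order $k(n)$ therefore satisfies

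$$3\cdot 2^{n-2}-1\ \le\ k(n)\ \le\ 2^{n+1}-2\qquad(n\ge 2).$$

The lower bound is attained for $n=2$, by the crooked cross, and for $n=3$.

We then consider approximation, in the sense of Basu, Bonami, Cornuéjols and Margot [6]. Averkov, Basu and Paat [2] determined how many facets lattice-free sets need in order to approximate the $n$-row relaxation. We show that, as far as the order is concerned, approximation gains only one row. Finally we consider iterated closures. Dash, Günlük and Morán [13] showed that fewer than $n$ forms do not give finite convergence. Known results imply that $n$ forms do, and we prove that the disjunction must then have doubly exponential size.

The upper bound combines Lenstra's use of flat directions [18] with the midpoint argument of Doignon [15]. The difficulty is that the points to be cut off are not integral, so they have no obvious parity. Zakharov [23] faces a related problem, with lattices that vary from face to face, in additive combinatorics. Our main observation is that an integer form which is a bounded rational combination of forms already chosen does not increase the order. After all such forms are included, every remaining point has a parity, and we can pay for new forms by counting parities.

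Section 2 contains definitions and preliminary results. We prove the upper bounds in Section 3, and the lower bound and the results on approximation in Section 4. Section 5 deals with iterated closures, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Disjunctions of order $k$

A *mixed-integer set* is a set $P=P^{LP}\cap(\mathbb Z^n\times\mathbb R^l)$, where $P^{LP}$ is a rational polyhedron. A *form* is a function $x\mapsto \pi x+\gamma$ with an integral row vector $\pi$ and an integer $\gamma$. An *integral map* $\Phi:\mathbb R^n\to\mathbb R^k$ is a $k$-tuple of forms.

A *disjunction of order $k$* is a finite family $D=\{D_1,\dots,D_q\}$ of polyhedra in $\mathbb R^k$, called *atoms*, whose union contains $\mathbb Z^k$. Its *size* is the number of distinct inequalities used to describe the atoms.

Let $Q\subseteq\mathbb R^{n+l}$ be closed and convex. A linear inequality is a *$D$-cut* for $Q$ if there is an integral map $\Phi$ such that the inequality holds at every $(x,y)\in Q$ with $\Phi(x)$ in an atom. The *closure* $D(Q)$ consists of the points of $Q$ that satisfy all $D$-cuts. It is monotone in $Q$. When $D$ is (1), these are the crooked cross cuts and closure of [9].

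**Definition 2.1.** *$D$ covers a set $K\subseteq\mathbb R^n$ if $\Phi(K)$ meets no atom for some integral map $\Phi$. It is $n$-complete if it covers every open convex subset of $\mathbb R^n$ without integer points. The least order of an $n$-complete disjunction is denoted by $k(n)$.*

The proof of [9, Lemma 3.5] shows that the crooked cross is 2-complete.

### 2.2 Lattice-free sets and cuts

A full-dimensional closed convex set is *lattice-free* if its interior contains no integer point. The *canonical $n$-row set* with rational data $f\notin\mathbb Z^n$ and $r$ is

$$W=\{(z,s): z=f+rs,\ z\in\mathbb Z^n,\ s\ge 0\}.$$

A lattice-free set $B$ with $f\in\operatorname{int}(B)$ gives the cut $\sum_i\psi(r_i)s_i\ge 1$, where $\psi$ is the gauge of $B-f$. This cut holds at every point of $W^{LP}$ with $z\notin\operatorname{int}(B)$. If $W\ne\emptyset$, these cuts and the constraints of $W^{LP}$ describe $\operatorname{conv}(W)$ [25].

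The *width* of $\pi$ on a set $K$ is $\sup_K\pi x-\inf_K\pi x$. We use two classical facts.

- **(F1)** After a unimodular transformation, any lattice-free set in $\mathbb R^n$ lies in $B\times\mathbb R^{n-d}$ for some lattice-free polytope $B\subseteq\mathbb R^d$ with $1\le d\le n$ [7, 20].
- **(F2)** On any lattice-free set in $\mathbb R^n$, some primitive integral vector has width at most $\omega_n:=n^{5/2}$. This is the flatness theorem; see [5] and [2, Theorem 9].

**Lemma 2.2.** *Let $D$ be $n$-complete. Then every $n$D lattice-free cut is a $D$-cut, and $D(P^{LP})=\operatorname{conv}(P)$ for every mixed-integer set $P$ with $n$ integer variables.*

*Proof.* The first claim holds because $D$ covers $\operatorname{int}(B)$.

For the second, recall that $\operatorname{conv}(P)$ is a rational polyhedron [22]. Let $cx+dy\ge\delta$ be a rational valid inequality, and let $\varepsilon>0$ be rational. Project $P^{LP}\cap\{cx+dy\le\delta-\varepsilon\}$ onto the $x$ variables. The result has no integer points and can be written as $\{Ax\le b\}$ with integral data. The open set $\{Ax<b+\mathbf 1\}$ has no integer points either, so $D$ covers it. Thus $cx+dy\ge\delta-\varepsilon$ is a $D$-cut. Now let $\varepsilon\to0$. ∎

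A *split* in $\mathbb R^k$ is an open set $S(\sigma,\beta)=\{z:\beta<\sigma z<\beta+1\}$, with $\sigma\ne0$ and $\beta$ integral. For the lower bounds we replace an arbitrary disjunction by splits, using the recursion of [11].

**Lemma 2.3.** *If $D$ has order $k$ and size $m$, then the points outside its atoms lie in a union of at most $\big((2m+1)(\omega_k+3)\big)^k$ splits.*

*Proof.* Take a point outside the atoms and list the inequalities that it violates. The points violating all of these form an open convex set that meets no atom, and so contains no integer point. An arrangement of $m$ hyperplanes in $\mathbb R^k$ has at most $(2m+1)^k$ faces, so at most that many sets arise.

By (F2), each such set lies in a union of at most $\omega_k+2$ parallel splits and at most $\omega_k+1$ lattice hyperplanes. Induction on the sections by these hyperplanes covers it with at most $(\omega_k+3)^k$ splits. ∎

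## 3 Obtaining all lattice-free cuts from one disjunction

In this section we prove the following result.

**Theorem 3.1.** *For every $n\ge1$ there is an $n$-complete disjunction of order $2^{n+1}-2$. There is a 3-complete disjunction of order five.*

Let $D(k,N)$ be the multi-branch split disjunction formed by all splits $S(\sigma,\beta)$ in $\mathbb R^k$ with $\|\sigma\|_\infty\le N$ and $|\beta|\le N$. A point lies outside its atoms exactly when it lies in one of these splits. We show that $D(k,N)$ has the required property when $N$ is large.

### 3.1 Passing to a limit

Since $N$ may be any constant, we only need to distinguish bounded quantities from unbounded ones. An ultrapower is a convenient way to do this; see [16].

Fix a nonprincipal ultrafilter on $\mathbb N$, and let ${}^*\mathbb R$, ${}^*\mathbb Q$ and ${}^*\mathbb Z$ be the ultrapowers. We call elements of $\mathbb R$ *ordinary*. An element of ${}^*\mathbb R$ is *finite* if its absolute value is less than some ordinary number. A finite element of ${}^*\mathbb Z$ is ordinary. Ultraproducts of sets are called *internal*. We use two standard facts.

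- *Transfer:* a first-order statement about finitely many internal objects is true if and only if it is true in almost every coordinate.
- *Saturation:* a countable cover of an internal set by internal sets has a finite subcover.

A *limit body* is an ultraproduct $K\subseteq{}^*\mathbb R^n$ of nonempty bounded open convex sets without integer points. For the rest of Section 3, integer points and coefficients of forms lie in ${}^*\mathbb Z$. The group of all forms is denoted by $\mathcal A$, and $\nabla g$ is the linear part of $g$.

For a finite list $F$ of forms, let $V(F)$ consist of the forms that are combinations of $1$ and the members of $F$ with ordinary rational coefficients. This is a countable group of rank at most $|F|+1$. We say that $F$ *exhausts* $K$ if, for every $x\in K$, some $h\in V(F)$ takes a finite nonintegral value at $x$.

**Lemma 3.2.** *Suppose that every limit body of dimension at most $n$ is exhausted by at most $k$ forms. Then $D(k,N)$ is $n$-complete for some $N$.*

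*Proof.* By (F1), it is enough to cover bounded sets in each dimension $d\le n$. Suppose that for each $N$ there is a bounded open convex set $K_N\subseteq\mathbb R^d$ without integer points that $D(k,N)$ does not cover. Let $K$ be the ultraproduct of these sets, and let $F$ exhaust it, with $|F|\le k$.

The sets $\{\beta<h<\beta+1\}$, with $h\in V(F)$ and $\beta\in\mathbb Z$, cover $K$. By saturation, finitely many of them do. Let $V_0$ be the group generated by $1$ and the forms $h$ that occur. The group $V_0/\mathbb Z$ is finitely generated and torsion-free, and has rank at most $k$. So there are $k$ forms, making up a map $\Phi$, such that each of these $h$ equals $\sigma\Phi+\gamma$ with ordinary integral $\sigma$ and $\gamma$.

By transfer, there is an ordinary $N_0$ such that $D(k,N_0)$ covers $K_N$ for almost every $N$. This contradicts the choice of $K_N$ for $N\ge N_0$. ∎

### 3.2 Survivors and their parities

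Fix a limit body $K$. For $x,c\in K$, write $x\preceq c$ if

$$c=\eta x+(1-\eta)x'\quad\text{for some }x'\in K\text{ and some ordinary }\eta\in(0,1).$$

This relation is reflexive and transitive, and $x\preceq (x+y)/2$ for all $x,y\in K$. Let $M(c)=(K-c)\cap(c-K)$ be the Macbeath region at $c$, translated to the origin. Define

$$\Gamma(c)=\Big\{g\in\mathcal A:\ g(c)\text{ and }\sup_{v\in M(c)}|\nabla g\,v|\text{ are finite}\Big\}.$$

A form that is a combination of finitely many members of $\Gamma(c)$, with finite coefficients, belongs to $\Gamma(c)$.

**Lemma 3.3.** *(a) If $x\preceq c$, then $\eta(x-c)\in M(c)$ for some ordinary $\eta>0$, and $\Gamma(c)\subseteq\Gamma(x)$.*

*(b) If $A$ is an affine subspace meeting $K$ and $c$ is the centroid of $K\cap A$, then $x\preceq c$ for all $x\in K\cap A$.*

*Proof.* Let $c=\eta x+(1-\eta)x'$. Both $c+\eta(x-c)$ and $c-\eta(x-c)=c+(1-\eta)(x'-c)$ lie in $K$. Also $\eta M(x)\subseteq M(c)$. These two facts give (a). Part (b) follows by transfer from the standard property $c+(c-x)/(2n)\in K\cap A$ of the centroid. ∎

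**Lemma 3.4.** *Let $g_1,\dots,g_s\in\Gamma(c)$, and suppose that $A=\{x:g_i(x)=g_i(c)\text{ for all }i\}$ contains an integer point. Then $\dim A\ge1$, and some $h\in\Gamma(c)$ maps the integer points of $A$ onto ${}^*\mathbb Z$.*

*Proof.* As $c$ is not integral, the subspace $L=A-c$ is nonzero. The set $c+(M(c)\cap L)$ is open in $A$ and has no integer points. By (F2), some integral vector $\pi$ maps $L\cap{}^*\mathbb Z^n$ onto ${}^*\mathbb Z$ and satisfies $|\pi v|\le\omega_n$ on $M(c)\cap L$.

By the Hahn–Banach theorem, there is a vector $\pi'$ that agrees with $\pi$ on $L$ and satisfies $|\pi'v|\le\omega_n$ on $M(c)$. Write $\pi-\pi'=\sum_i\mu_i\nabla g_i$. The vector

$$\pi''=\pi-\sum_i\lfloor\mu_i\rfloor\nabla g_i=\pi'+\sum_i(\mu_i-\lfloor\mu_i\rfloor)\nabla g_i$$

is integral, agrees with $\pi$ on $L$, and has finite supremum on $M(c)$. Take $h(x)=\pi''x-\lfloor\pi''c\rfloor$. ∎

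Now fix a list $F$, and put $G(x)=V(F)\cap\Gamma(x)$. This group contains $1$ and is *pure*: if $h\in\mathcal A$ and $ah\in G(x)$ for an ordinary integer $a\ne0$, then $h\in G(x)$.

Call $x\in K$ a *survivor* if $g(x)\in\mathbb Z$ for all $g\in G(x)$. If there is no survivor, then $F$ exhausts $K$. For a survivor $x$, define its *fiber* and its set of *parities* by

$$A(x)=\{x'\in{}^*\mathbb R^n:g(x')=g(x)\text{ for all }g\in G(x)\},$$

$$\mathcal P(x)=\{u\in\{0,1\}^n:g(u)\equiv g(x)\ (\mathrm{mod}\ 2)\text{ for all }g\in G(x)\}.$$

The fiber is an internal affine subspace, because $G(x)$ has finite rank. Let $\rho(x)$ be its codimension. When $F$ is enlarged, the set of survivors and the sets $A(x)$ and $\mathcal P(x)$ can only shrink.

**Lemma 3.5.** *A survivor $x$ has at least $2^{n-\rho(x)}$ parities. If two survivors have a common parity, their midpoint is a survivor.*

*Proof.* If $g\in G(x)\cap2\mathcal A$, then $g/2\in G(x)$ by purity, and so $g(x)$ is even. Hence $g\mapsto g(x)\bmod 2$ is a well-defined linear functional on the image of $G(x)$ in $\mathcal A/2\mathcal A=\mathbb F_2^{n+1}$.

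This image has dimension at most $\rho(x)+1$, since integral vectors that are independent modulo 2 are linearly independent. The functional therefore has at least $2^{n-\rho(x)}$ extensions to $\mathbb F_2^{n+1}$. Each extension takes the value $1$ on the constant form $1$, so it is evaluation at a point of $\{0,1\}^n$.

If $x$ and $y$ share a parity, then $g(x)+g(y)$ is even for all $g\in G(x)\cap G(y)$. By Lemma 3.3, this intersection contains $G((x+y)/2)$. ∎

A survivor $c$ is *maximal* if every survivor $y\succeq c$ also satisfies $y\preceq c$.

**Lemma 3.6.** *If there is a survivor, there is a maximal one.*

*Proof.* Choose a survivor $c_0$ for which $G=G(c_0)$ has the least rank. By Lemma 3.3 and purity, $G(y)=G$ for every survivor $y\succeq c_0$. Let $g_1,\dots,g_s$ be a maximal $\mathbb Q$-independent subset of $G$, and write $\bar x=(g_1(x),\dots,g_s(x))$. For a survivor $y\succeq c_0$, let

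$$E(y)=\operatorname{span}_{\mathbb Q}\{\bar x-\bar y:\ x\preceq y,\ x\text{ a survivor}\}\subseteq\mathbb Q^s.$$

These spaces increase along $\preceq$. Choose a survivor $c\succeq c_0$ that maximizes $\dim E(c)$. The centroid $c'$ of $K\cap A(c)$ satisfies $c\preceq c'$ and $\bar c'=\bar c$, so it is also a survivor. We may therefore assume that $c$ is this centroid.

Let $y\succeq c$ be a survivor. Then $\bar y-\bar c\in E(y)=E(c)$. So $\bar y-\bar c=\sum_ia_i(\bar x_i-\bar c)$, with ordinary rationals $a_i$ and points $x_i\preceq c$. Put $v=\sum_ia_i(x_i-c)$. By Lemma 3.3(a), $\varepsilon v\in M(c)$ for some ordinary $\varepsilon>0$. The point

$$w=\frac{\varepsilon y+(c-\varepsilon v)}{1+\varepsilon}$$

lies in $K$ and has $\bar w=\bar c$. Hence $w\in K\cap A(c)$, and $y\preceq w\preceq c$. ∎

### 3.3 Choosing the forms

Let $c$ be a maximal survivor, and put $\rho=\rho(c)$. We use the following notation.

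- $I$ is the set of survivors $y\succeq c$. All of them have $\Gamma(y)=\Gamma(c)$ and $G(y)=G(c)$.
- $O=\bigcup_{y\in I}\mathcal P(y)$.
- $U$ is the set of all survivors that have a parity in $O$. It contains $I$.

The sets $\mathcal P(y)$ with $y\in I$ are cosets of one subspace. Suppose there are $p$ distinct ones, namely $\mathcal P(c_1),\dots,\mathcal P(c_p)$ with $c_i\in I$. By Lemma 3.5,

$$p\le 2^{\rho-n}|O|. \tag{2}$$

Let $g_1=1,g_2,\dots,g_s$ be a maximal $\mathbb Q$-independent subset of $G(c)$, and again write $\bar x=(g_1(x),\dots,g_s(x))$. For $y\in U$, let $A_y=\{x:\bar x=\bar y\}$. These are parallel subspaces of codimension $\rho$, and $A_y=A(y)$ for $y\in I$.

Lemma 3.4 applies only to subspaces that contain an integer point. The next lemma removes all the other subspaces $A_y$ with at most $p$ forms.

**Lemma 3.7.** *Every $y\in U$ satisfies $y\preceq c$. Moreover, there are at most $p$ forms in $\Gamma(c)$ such that, whenever all of them are integral at a point $y\in U$, the subspace $A_y$ contains an integer point.*

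*Proof.* A point $y\in U$ shares a parity with some $c_i$. By Lemma 3.5, $y'=(y+c_i)/2$ is a survivor, and $y'\succeq c_i\succeq c$. Hence $y'\in I$ and $y\preceq y'\preceq c$. In particular, $\bar y\in\mathbb Z^s$.

Let $H\subseteq\mathbb Z^s$ be the group generated by $\{\bar y:y\in U\}$. We claim that its rank is at most $p$. Suppose that a homomorphism $\varphi:\mathbb Z^s\to\mathbb Z$ vanishes at $\bar c_1,\dots,\bar c_p$. Then $\varphi(\bar y)=2\varphi(\bar y')$ with $y'\in U$. Repeating the argument, $\varphi(\bar y)$ is divisible by every power of two, so it is zero. This proves the claim. Let $b_1,\dots,b_{p'}$ be a basis of $H$, where $p'\le p$.

Let $S$ be the internal group of forms $h=\sum_i\lambda_ig_i$ with $\lambda\in{}^*\mathbb Q^s$. By the integer Farkas lemma [22, Corollary 4.1a], $A_y$ contains an integer point if and only if $h(y)\in{}^*\mathbb Z$ for all $h\in S$. Consider the homomorphism

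$$S\to({}^*\mathbb Q/{}^*\mathbb Z)^{p'},\qquad h\mapsto(\lambda b_1,\dots,\lambda b_{p'}).$$

It is well defined and internal, because each $\lambda b_j$ is a fixed integer combination of values of $h$ at finitely many points of $U$.

A finitely generated subgroup of $(\mathbb Q/\mathbb Z)^{p'}$ is generated by $p'$ elements. By transfer, the image of $S$ is generated over ${}^*\mathbb Z$ by the images of some $h_1,\dots,h_{p'}$. Replace the coefficients $\lambda_i$ of each $h_j$ by their fractional parts. The result is still a form, has the same image, and lies in $\Gamma(c)$.

For $y\in U$, the vector $\bar y$ is an integer combination of the $b_j$. So the value of $h(y)$ modulo ${}^*\mathbb Z$ is a ${}^*\mathbb Z$-linear function of the image of $h$. If it vanishes for $h_1,\dots,h_{p'}$, it vanishes for all $h\in S$. ∎

**Proposition 3.8.** *Every limit body in dimension $n$ is exhausted by at most $2^{n+1}-2$ forms.*

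*Proof.* Start with $F$ empty. While there is a survivor, carry out the following round.

1. Choose a maximal survivor $c$, and define $\rho,I,O,U$ and $p$ as above.
2. Add the forms of Lemma 3.7 to $F$.
3. If $A_y$ contains an integer point for some $y\in I$, also add the form $h\in\Gamma(y)=\Gamma(c)$ that Lemma 3.4 gives for $A_y$, and set $\ell=\rho+1$. Otherwise set $\ell=\rho$.

We call $\ell$ the *level* of the round. The first case of step 3 always occurs when $\rho=0$ and never when $\rho=n$, so $1\le\ell\le n$. The round adds at most $p$ forms if $\ell=\rho$, and at most $p+1\le2p$ forms if $\ell=\rho+1$. By (2), it adds at most $2^{\ell-n}|O|$ forms in either case.

Suppose that $y\in U$ is still a survivor at some later time. We claim that its fiber at that time lies in a subspace of codimension $\ell$ that contains an integer point. Since $y\preceq c$, the forms added in the round belong to $G(y)$, and so they are integral at $y$. By Lemma 3.7, $A_y$ contains an integer point. This proves the claim if $\ell=\rho$. If $\ell=\rho+1$, then $h$ maps the integer points of $A_y$ onto ${}^*\mathbb Z$, because $A_y$ is parallel to the subspace used in step 3. So $\{x\in A_y:h(x)=h(y)\}$ is the required subspace.

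Now consider a later round with data $\rho',I',O',\ell'$, and suppose that $O\cap O'\ne\emptyset$. Some $y\in I'$ has a parity in $O$. It had this parity in the earlier round too, so $y\in U$. By the claim, either $\rho'>\ell$, or $\rho'=\ell$ and the fiber of $y$ contains an integer point. In both cases $\ell'>\ell$.

Thus rounds of the same level have disjoint nonempty sets $O\subseteq\{0,1\}^n$. The process therefore stops, and the rounds of level $\ell$ add at most $2^\ell$ forms in total. At the end there is no survivor, and $|F|\le\sum_{\ell=1}^n2^\ell=2^{n+1}-2$. ∎

### 3.4 Three dimensions

**Proposition 3.9.** *Every limit body of dimension at most three is exhausted by at most five forms.*

*Proof.* In dimension one a single form suffices. In dimension two the crooked cross provides two forms, since outside the atoms of (1) one of $z_1$, $z_2$ and $z_2-z_1$ lies in $(0,1)$.

Let $K$ have dimension three, and apply Lemma 3.4 at its centroid. After a unimodular transformation, $x_1\in\Gamma(x)$ for every $x\in K$. If $K$ meets at most two of the planes on which $x_1$ is integral, take $x_1$ and two forms for each section.

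Otherwise we may assume that $K$ meets the planes $x_1=-1,0,1$. Let $c$ be the centroid of the section $x_1=0$. Every $x\in K$ with $x_1$ integral satisfies $x\preceq c$. For $x_1\ne0$, this follows by joining $x$ to a point in the section $x_1=\pm1$ on the opposite side.

By Lemma 3.4 we may assume that $x_2\in\Gamma(c)$. Let $Y$ be the set of integer points in the projection of $K$ onto $(x_1,x_2)$. It is internal and all its points are finite, so it is a finite set.

Above each $y\in Y$, the body $K$ satisfies $0<f_y<1$ for some form $f_y=x_3-\gamma_y$. If $y\equiv y'\pmod 2$, then the midpoint $y''$ lies in $Y$, and convexity gives $|\gamma_y+\gamma_{y'}-2\gamma_{y''}|\le1$.

Choose representatives $y_1,\dots,y_p$ of the $p\le4$ classes of $Y$ modulo 2. If $p=4$, subtract a multiple of $x_1$ or $x_2$ from $x_3$ so that $\gamma_{y_4}-\gamma_{y_1}$ becomes finite. Let $F$ consist of $x_1$, $x_2$ and the forms $f_{y_i}$ with $i\le\min(p,3)$. Then $V(F)$ contains every $f_{y_i}$.

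For each $y\in Y$ there is consequently a $y''\in Y$ with $f_y=2f_{y''}$ in the torsion-free group $\mathcal A/V(F)$. As $Y$ is finite, repeating this step leads to a cycle. This forces $f_y\in V(F)$. Hence $F$ exhausts $K$. ∎

Theorem 3.1 follows from Lemma 3.2 and Propositions 3.8 and 3.9.

## 4 Lower bounds on the order

**Theorem 4.1.** *Let $n\ge2$, and let $D$ have order $k<3\cdot2^{n-2}-1$. Then some full-dimensional rational polytope in $\mathbb R^n$ without integer points is not covered by $D$. In particular, $k(n)\ge3\cdot2^{n-2}-1$, $k(2)=2$ and $k(3)=5$.*

As in [11], we take the convex hull of many differently sheared planar pieces. To bound the number of forms, we also shear at every intermediate dimension and use a divisibility argument.

### 4.1 A family of polytopes

Number the $T=2^{n-1}-1$ binary words $v$ of length at most $n-2$ by $i(v)=1,\dots,T$. Words of length $n-2$ are *leaves*. For a large integer $N$, put

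$$q_v=2^{(2T+i(v))N},\qquad \alpha_v=3^{i(v)N}.$$

If $v$ has length $j<n-2$, define $\pi_vx=x_{j+1}+q_vx_{j+2}$. If $v$ is a leaf, choose integers $a_v,b_v$ with $a_v\alpha_v-b_vq_v=1$, and define

$$\pi_vx=a_vx_{n-1}+q_vx_n,\qquad \tau_vx=b_vx_{n-1}+\alpha_vx_n.$$

Let $A_\emptyset=\mathbb R^n$, and let $A_{v\beta}=\{x\in A_v:\pi_vx=\beta\}$ for $\beta=0,1$ when $v$ is not a leaf. If $v$ has length $j$, the last $n-j$ coordinates identify $A_v$ with $\mathbb R^{n-j}$ and its integer points with $\mathbb Z^{n-j}$. The direction space $L_v$ of $A_v$ contains the unit vectors $e_{j+2},\dots,e_n$.

For a leaf, $(\pi_v,\tau_v)$ is a unimodular coordinate system on $A_v$. In these coordinates let

$$K_v=\operatorname{conv}\{(0,\tfrac13),(0,\tfrac23),(\tfrac12,0),(\tfrac12,N)\},\qquad Z_v=\{(0,0),(0,1),(1,0)\}.$$

For the other words let $K_v=\operatorname{conv}(K_{v0}\cup K_{v1})$ and $Z_v=Z_{v0}\cup Z_{v1}$. Both $K_v$ and $Z_v$ have affine hull $A_v$. Put $K=K_\emptyset$ and $Z=Z_\emptyset$.

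**Lemma 4.2.** *No point $\lambda x+(1-\lambda)z$ with $x\in K$, $z\in\operatorname{conv}(Z)$ and $0<\lambda\le1$ is integral.*

*Proof.* Suppose such a point is integral. Write it as a convex combination, with positive weights, of points from the sets $K_v$ and $Z_v$ of the leaves. The function $\pi_\emptyset$ is $0$ or $1$ at each of these points, so it has the same value at all of them. Continuing in this way, all the points belong to one leaf $v$. The value of $\pi_v$ at the combination lies in $[0,1)$, so it is $0$. The value of $\tau_v$ then lies in $(0,1)$, a contradiction. ∎

*Proof of Theorem 4.1.* Fix splits $S(\sigma,\beta)$ for $D$ as in Lemma 2.3, and let $M$ be their number. Suppose that $D$ covers $K$ by the map $\Phi(x)=\Pi x+\gamma$. Below, "bounded" means bounded independently of $N$ and $\Phi$.

Let $C\subseteq K$ be a polytope of dimension $d\ge1$ whose affine hull contains an integer point. The preimage of one of the splits contains at least a fraction $1/M$ of the volume of $C$. The corresponding form $\sigma\Phi$ is not constant on $C$, since a constant value would be an integer. Its width $w$ on $C$ is at most $nM$. Indeed, taking cones over the largest section shows that the values of the form on $C$ have density at most $d/w$.

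Apply this to every $K_v$, and call the resulting vector $\sigma\Pi$ by the name $f_v$. Apply it also to the segment from $(0,\frac13)$ to $(0,\frac23)$ in every leaf, and call the resulting vector $g_v$.

Assume $N>nM$. We claim that an integral vector $f$ of width at most $nM$ on $K_v$ agrees on $L_v$ with a bounded integer multiple of $\pi_v$.

- For a leaf, write $f=m\pi_v+m'\tau_v$ on $L_v$. The edge of length $N$ forces $m'=0$, and then $|m|\le2nM$.
- For any other word, induction shows that $f$ is a multiple of both $\pi_{v0}$ and $\pi_{v1}$ on $L_{v0}=L_{v1}$. These are not proportional there, so $f$ vanishes on $L_{v0}$. Thus $f=m\pi_v$ on $L_v$, with $m$ integral and $|m|\le nM$.

It follows that on $L_v$ we have

$$f_v=m_v\pi_v,\qquad g_v=m'_v\tau_v+\mu_v\pi_v.$$

Here $m_v$ and $m'_v$ are bounded nonzero integers, and $\mu_v$ is an arbitrary integer.

There are $T+2^{n-2}=3\cdot2^{n-2}-1>k$ vectors $f_v$ and $g_v$. Each has the form $\sigma\Pi$, with $\sigma$ in a fixed finite subset of $\mathbb Z^k$. So there is a nontrivial relation

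$$\sum_vs_vf_v+\sum_{v\text{ leaf}}t_vg_v=0 \tag{3}$$

with bounded integer coefficients. Evaluating (3) at $e_n$ gives

$$\sum_{v\text{ leaf}}(s_vm_v+t_v\mu_v)q_v+\sum_{v\text{ leaf}}t_vm'_v\alpha_v=0.$$

The first sum is divisible by $4^{TN}$, and the second is $O(3^{TN})$. For large $N$ the second sum is therefore zero. The $\alpha_v$ are distinct powers of $3^N$, so all $t_v$ are zero.

Let $j$ be the greatest length of a word with $s_v\ne0$. Evaluating (3) at $e_{j+2}$ gives $\sum_{|v|=j}s_vm_vq_v=0$. This is impossible for large $N$, because the $q_v$ are distinct powers of $2^N$. ∎

### 4.2 Consequences for cuts and closures

We say that $D$ *approximates the $n$-row sets within $\alpha$* if

$$\min\{as:(z,s)\in W\}\le\alpha\,\inf\{as:(z,s)\in D(W^{LP})\}$$

for every nonempty canonical $n$-row set $W$ and every row vector $a\ge0$.

**Corollary 4.3.** *Let $n\ge2$, and let $D$ have order less than $3\cdot2^{n-2}-1$. Then:*

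*(a) some $n$D lattice-free cut is not a $D$-cut;*

*(b) $D(P^{LP})\ne\operatorname{conv}(P)$ for some mixed-integer set with $n$ integer variables and one continuous variable;*

*(c) $D$ does not approximate the $(n+1)$-row sets within any finite factor.*

*Proof.* Take $K$ and $Z$ as above, with $N$ so large that $D$ does not cover $K$.

(a) Choose a rational lattice-free polytope $B$ with $K\subseteq\operatorname{int}(B)$, and a rational point $f\in\operatorname{int}(B)$. Let the points $f+r_i$ be the vertices of $B$. The resulting cut is $\sum_i s_i\ge1$. Every point of $K$ equals $f+rs$ for some $s\ge0$ with $\sum_i s_i<1$, so this is not a $D$-cut.

(b) Let $P^{LP}=\operatorname{conv}((K\times\{1\})\cup(Z\times\{0\}))$. By Lemma 4.2, $y\le0$ is valid for $P$. Choose $x^*$ in the interior of $\operatorname{conv}(Z)$, and $\varepsilon>0$ such that $x^*\in\varepsilon x+(1-\varepsilon)\operatorname{conv}(Z)$ for all $x\in K$. Each $D$-cut holds on $Z\times\{0\}$ and at some point of $K\times\{1\}$. Hence it holds at $(x^*,\varepsilon)$.

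(c) Let $w_1,\dots,w_m$ be the vertices of $K$. For a rational $\delta\in(0,1)$, put $f=(0,\delta)\in\mathbb R^{n+1}$ and $r_i=(w_i,0)-f$. These rays span a full-dimensional cone, so $W\ne\emptyset$. The last coordinate of $f+rs$ is $\delta(1-\sum_i s_i)$, and $K$ has no integer points. So $\sum_i s_i\ge1/\delta$ on $W$.

After eliminating $z$, every valid inequality for $W$ has the form $as\ge a_0$ with $a\ge0$. Each $D$-cut holds at some $s\ge0$ with $\sum_i s_i=1$, and hence also at $s=\mathbf 1$. The approximation factor is therefore at least $1/(m\delta)$, and $\delta$ is arbitrary. ∎

Part (c) has a converse, by the shrinking argument used in [2].

**Proposition 4.4.** *Some disjunction of order $k(n)+1$ approximates the $(n+1)$-row sets within $\omega_{n+1}$.*

*Proof.* Let $D$ be $n$-complete of order $k(n)$. Add a coordinate $z_0$, and let $D'$ have the atoms $\{z_0\le-1\}$, $\{z_0\ge1\}$ and $\{0\}\times D_j$ for $D_j\in D$.

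Suppose that $B$ gives the cut $as\ge1$. Then $B'=f+(B-f)/\omega_{n+1}$ gives $as\ge1/\omega_{n+1}$. By (F2), after a unimodular transformation, $-1<x_1<1$ on $\operatorname{int}(B')$. The section of $\operatorname{int}(B')$ by $x_1=0$ is covered by $D$, so $D'$ covers $\operatorname{int}(B')$.

Thus, for every point $(z,s)$ of the closure, $\omega_{n+1}s$ satisfies all lattice-free cuts. These cuts describe $\operatorname{conv}(W)$, which gives the result. ∎

For example, the crooked cross with two further atoms approximates all three-row sets. We summarize.

**Corollary 4.5.** *The least order needed to obtain all $n$D lattice-free cuts is $\Theta(2^n)$. So is the least order needed to approximate the $n$-row sets within some finite factor. Order $n$ is enough for the first task if and only if $n\le2$, and for the second if and only if $n\le3$.*

## 5 Iterated closures

We say that $D$ *converges in dimension $n$* if, for every mixed-integer set $P$ with $n$ integer variables, finitely many applications of the closure take $P^{LP}$ to $\operatorname{conv}(P)$.

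**Theorem 5.1.** *(a) Some disjunction of order $n$ and size $2^{2^{O(n)}}$ converges in dimension $n$.*

*(b) If a disjunction of order $k$ and size $m$ converges in dimension $n$, then $k^2\log(2km)\ge c\,2^n$, where $c>0$ is an absolute constant.*

*In particular, the least size of a convergent disjunction of order $n$ is $2^{2^{\Theta(n)}}$.*

*Proof of (a).* This combines three known results.

- Iterating the closure defined by removing the interiors of integral lattice-free polyhedra gives $\operatorname{conv}(P)$ in finitely many steps [14].
- An integral lattice-free $d$-polytope either has a lattice projection onto a lattice-free polytope of lower dimension, or has volume $2^{2^{O(d)}}$ [21]; see also [3].
- An integral $d$-polytope of volume $V$ is unimodularly equivalent to one inside a cube of side $d\cdot d!\,V$ [17].

An unbounded integral lattice-free polyhedron projects, along the span of its recession cone, onto an integral lattice-free polytope. So there is an $N=2^{2^{O(n)}}$ such that the interior of every integral lattice-free polyhedron is sent into $[-N,N]^n\setminus\mathbb Z^n$ by some integral map. The disjunction formed by the splits $\{\beta<z_i<\beta+1\}$, with $i\le n$ and $|\beta|\le N$, covers all these interiors. The claim follows from monotonicity of the closure. ∎

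For (b), we find a set with small denominators that is not covered. We then place it inside an integral lattice-free polytope, using a simplex built from Sylvester's sequence as in [3, 24].

*Proof of (b).* Fix $M\ge1$ splits as in Lemma 2.3, so that $\log M=O(k\log(2km))$. Choose $a$ with $4k\le2^a<8k$, and put $b=n-a-2$ and $J=4M^2+1$. If $b\le0$, then $2^n<32k$ and we are done. Assume $b\ge1$.

*Step 1: a set that is not covered.* Given slopes $j_u\in\{1,\dots,J\}$ for $u\in\{0,1\}^a$, let

$$C=\bigcup_u\{(u,\ t,\ j_ut+\tfrac12):0\le t\le M+1\}\subseteq\mathbb R^{a+2}.$$

Suppose that $D$ covers $C$ by the map $\Pi x+\gamma$, and let $\xi,\xi'$ be the last two columns of $\Pi$. A split whose form is not constant on a segment covers a $t$-interval of length at most one. So on each segment, the form of some split has a constant nonintegral value. Its vector $\sigma_u$ satisfies

$$\sigma_u(\xi+j_u\xi')=0,\qquad \sigma_u\xi'\ne0.$$

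Regard the equalities as $2^a$ linear equations in $(\xi,\xi')\in\mathbb R^{2k}$. At most $2k$ of them determine the solution space. Once the vectors $\sigma_u$ are fixed, this space determines every $j_u$, because $\sigma_u\xi'$ does not vanish on it. The number of slope vectors for which $C$ is covered is therefore at most

$$M^{2^a}\,2^{2^a}J^{2k}\le(2M\sqrt J)^{2^a}<J^{2^a}.$$

Fix slopes for which $C$ is not covered.

*Step 2: thickening.* Suppose that $\Delta\ge4aJ(M+2)$. We claim that

$$B=\operatorname{conv}(C)+[-1/\Delta,1/\Delta]^{a+2}$$

has no integer points. An integer point of $B$ has the form $(u,z_1,z_2)$ with $u\in\{0,1\}^a$. A point of $\operatorname{conv}(C)$ within distance $1/\Delta$ of it in the maximum norm puts weight at most $a/\Delta$ on segments other than the one above $u$. Hence

$$\tfrac12\le|z_2-j_uz_1-\tfrac12|\le\frac{aJ(M+1)+J+1}{\Delta}<\tfrac12,$$

a contradiction.

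*Step 3: an integral polytope.* Let $t_1=2$ and $t_{i+1}=t_1\cdots t_i+1$, and take $\Delta=t_1\cdots t_b$. Then $\Delta$ is even, $\Delta\ge2^{2^{b-1}}$, and $\sum_{i\le b}1/t_i=1-1/\Delta$. Suppose that $\Delta\ge4aJ(M+2)$, and let

$$L=\operatorname{conv}\big((\{0\}\times\Delta B)\cup\{(t_ie_i,0):i\le b\}\big)\subseteq\mathbb R^b\times\mathbb R^{a+2}.$$

This polytope is integral. The first $b$ coordinates $w$ of an interior point satisfy $w>0$ and $\sum_i w_i/t_i<1$. The only integer solution is $w=\mathbf 1$, and the section of $L$ above $\mathbf 1$ is $B$. So $L$ is lattice-free. Its interior contains the compact set $C'=\{\mathbf 1\}\times C$, which $D$ does not cover.

*Step 4: failure to converge.* We use the pyramid argument of Cook, Kannan and Schrijver [8]. Fix a rational point $x^*\in\operatorname{int}(L)$, and for $h>0$ let

$$Q_h=\operatorname{conv}\big((L\times\{0\})\cup\{(x^*,h)\}\big).$$

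All mixed-integer points of $Q_1$ have $y=0$. By compactness there is an $\varepsilon>0$, independent of $h$, such that $(x,\varepsilon h)\in Q_h$ and $x^*\in\varepsilon x+(1-\varepsilon)L$ for all $x\in C'$.

Each $D$-cut for $Q_h$ holds at the integral vertices of $L\times\{0\}$, and at $(x,\varepsilon h)$ for some $x\in C'$. Hence $D(Q_h)\supseteq Q_{\varepsilon^2h}$, and $D$ does not converge.

Convergence therefore implies $2^{b-1}<\log_2(4aJ(M+2))=O(k\log(2km))$. Since $2^n<64k\cdot2^{b-1}$, the result follows. ∎

## 6 Concluding remarks

The crooked cross has an analogue in every dimension, and the number of forms it needs is $\Theta(2^n)$. We have not determined the exact number for $n\ge4$. The value $3\cdot2^{n-2}-1$ is correct for $n=2$ and $n=3$, and it would be interesting to know whether it is always correct.

Theorem 3.1 bounds the number of forms, but not the number of splits built from them. The compactness argument in Lemma 3.2 gives no explicit value of $N$. We do not know how small a complete disjunction of order $O(2^n)$ can be, or whether $O(2^n)$ splits are enough.

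Finally, our results do not say how to find good forms for a given fractional point. The six-atom disjunction that Proposition 4.4 gives for three rows is small enough to be tested computationally.
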